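\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\def\BV{{\rm BV}}
\def\R{\mathbb{R}}
\def\HH{\mathcal{H}}
\def\argmin{\mathop{\rm argmin}}
\def\Div{\mathop{\rm div}}
\def\Per{\mathop{\rm Per}}
\def\e{\epsilon}

\title{Multiscale Decompositions of Continuous Functions Can Diverge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain and let $t_k=t_0r^k$ with $0<r<1$. The multiscale scheme of Tadmor, Nezzar and Vese,
\[u_0:=0,\qquad u_k:=\argmin_u~\{\tfrac12\|f-u\|_{L_2}^2+t_k|u-u_{k-1}|_{\BV}\},\]
is known to converge in $L_2$ for every $f\in L_2(\Omega)$. We show that this cannot be improved to uniform or everywhere convergence for continuous $f$, although each single step obeys the maximum principle. For every large $n$ there is a smooth $f$ with $|f|\le1$ and $\|u_n\|_{L_\infty}\ge cn$, where $c=c(r)>0$. For a Baire generic $f\in C(\bar\Omega)$ we have $\limsup u_n=+\infty$ and $\liminf u_n=-\infty$ on a dense $G_\delta$ set of Hausdorff dimension $d$. Uniform convergence can fail even when $f$ has modulus of continuity $O(1/\log(1/\delta))$. The proofs rest on a planar example whose steps are verified exactly by duality.
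\end{abstract}

\section{Introduction: The Limits of $L_2$ Convergence}

A common way to separate the structure of a function from its oscillations is to minimize a weighted sum of two norms. For images, the standard choice is the model of Rudin, Osher and Fatemi \cite{ROF}:
\begin{equation}\label{rof}
\min_{w\in\BV(\Omega)\cap L_2(\Omega)}~\{\tfrac12\|f-w\|_{L_2}^2+t|w|_{\BV}\}.
\end{equation}
Tadmor, Nezzar and Vese \cite{TNV} turned it into an expansion by applying it repeatedly to the residual, with decreasing weights $t_k:=t_0r^k$, where $t_0>0$ and $0<r<1$. The partial sums $u_k=u_k(f)$ are given by $u_0:=0$ and
\begin{equation}\label{scheme}
u_k:=\argmin_{u\in\BV(\Omega)\cap L_2(\Omega)}~\{\tfrac12\|f-u\|_{L_2}^2+t_k|u-u_{k-1}|_{\BV}\}.
\end{equation}
They proved that $u_k\to f$ in $L_2$ under a smoothness assumption on $f$. Xiaohui Wang \cite{Wang} removed this assumption on bounded Lipschitz domains, for all $r$. Modin, Nachman and Rondi \cite{MNR} later derived $L_2$ convergence from a general theory. Rates, and convergence in the topologies of $\BV$, are studied in \cite{LM,LRV}. The divergent examples of Rebegoldi and Rondi \cite{RR} concern inverse problems in which the forward operator is not the identity.

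Gray values lie in a bounded interval, so it is natural to ask whether Wang's theorem has a counterpart in the maximum norm. There is some evidence in favor of one. The minimizer of (\ref{rof}) satisfies $\|w\|_{L_\infty}\le\|f\|_{L_\infty}$, and it is continuous when $f$ is bounded and continuous \cite{CCN,Mercier}. Moreover, Kindermann, Resmerita and Wolf \cite{KRW} showed that in one-dimensional denoising $u_k$ is the minimizer of (\ref{rof}) with $t=t_k$, so that the maximum principle passes to the partial sums. We know of no earlier answer for $d\ge2$.

We settle the following problems for every bounded Lipschitz domain $\Omega\subset\R^d$ with $d\ge2$, every $t_0>0$ and every $0<r<1$.
\begin{description}
\item[(i)~~] \emph{Do bounded data have bounded partial sums?} No. The Lebesgue constants $\sup\{\|u_n(f)\|_{L_\infty}:\|f\|_{L_\infty}\le1\}$ are at least $cn$ for all large $n$. A single bounded $f$ shows this growth for infinitely many $n$ (Theorem \ref{th:growth}).
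\item[(ii)~] \emph{Does the expansion of a continuous function converge at every point?} No. For a Baire generic $f\in C(\bar\Omega)$ it is unbounded above and below on a set of full Hausdorff dimension (Theorem \ref{th:generic}).
\item[(iii)] \emph{Does a slightly stronger hypothesis, or a slightly weaker norm, help?} A modulus of continuity $O(1/\log(1/\delta))$ does not imply uniform convergence. For generic continuous $f$, the integrals of $\exp(|u_n|^\alpha)$ are unbounded for every $\alpha>1$ (Theorems \ref{th:growth} and \ref{th:generic}).
\end{description}

The basic example contains $2N$ nested planar regions of geometrically decreasing size, whose boundaries share a short segment. They carry alternating signs, so their sum is bounded. We add a bounded term which forces the scheme to extract each region slightly out of place. The positive regions reach just past the segment and the negative ones stop just short of it. On a thin lens the extracted regions then add up instead of cancelling.

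The remaining sections are arranged as follows.
\begin{description}
\item[Section 2:] The dual norm of $\BV$ and stability estimates for the scheme.
\item[Section 3:] The exact example in the plane.
\item[Section 4:] Its transfer to $\Omega$ and the divergence theorems.
\end{description}

\section{The Dual Norm and Stability of the Scheme}

We work either on a bounded Lipschitz domain $\Omega\subset\R^d$ or, with compactly supported data, on $\R^2$. We use the following notation.
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the inner product and the norm of $L_2$.
\item $|G|$ is Lebesgue measure, $\Per(G):=|\chi_G|_{\BV}$, and $\HH^1$ is length.
\item $\|v\|_*:=\sup\{\langle v,\phi\rangle:\phi\in\BV\cap L_2,\ |\phi|_{\BV}\le1\}$.
\item $v_k(f):=f-u_k(f)$ and $w_k:=u_k-u_{k-1}=v_{k-1}-v_k$.
\end{itemize}
By strict approximation, smooth test functions suffice in the definition of $\|v\|_*$. On $\R^2$ they can be taken with compact support.

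\begin{theorem}[see \cite{Meyer,Wang}]\label{th:char}
A function $w\in\BV\cap L_2$ solves (\ref{rof}) if and only if $v:=f-w$ satisfies $\|v\|_*\le t$ and $\langle v,w\rangle=t|w|_{\BV}$.
\end{theorem}

\begin{definition}[Trajectory]
A sequence $V_m,\dots,V_n$ in $L_2$ is a \emph{trajectory} with parameters $t_k$ if, for $m<k\le n$,
\[\|V_k\|_*\le t_k,\qquad \langle V_k,V_{k-1}-V_k\rangle=t_k|V_{k-1}-V_k|_{\BV}.\]
\end{definition}

Thus trajectories are exactly the sequences of residuals of the scheme. Expanding the square gives
\begin{equation}\label{energy}
\|V_{k-1}\|^2\ge\|V_k\|^2+2t_k|V_{k-1}-V_k|_{\BV}.
\end{equation}

\begin{lemma}\label{lem:stab}
Let $f,f'\in L_2(\Omega)$.
\begin{enumerate}
\item Let $\tilde v_m,\dots,\tilde v_n\in L_2(\Omega)$ have differences $\tilde w_k:=\tilde v_{k-1}-\tilde v_k\in\BV(\Omega)$. If $\|\tilde v_k\|_*\le t_k$ and $\langle\tilde v_k,\tilde w_k\rangle\ge t_k|\tilde w_k|_{\BV}-\delta_k$ for $m<k\le n$, then
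\[\|v_n(f)-\tilde v_n\|^2\le\|v_m(f)-\tilde v_m\|^2+2\sum_{k=m+1}^n\delta_k.\]
\item We have $\|u_n(f)-u_n(f')\|\le2\|f-f'\|$ and
\[\|u_n(f)-u_n(f')\|^2\le t_n^{-1}(\|f\|^2+\|f'\|^2)\|f-f'\|_*.\]
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $e_k:=v_k-\tilde v_k$. By Theorem \ref{th:char}, $\langle e_k,w_k\rangle\ge0$ and $\langle e_k,\tilde w_k\rangle\le\delta_k$. Since $e_{k-1}=e_k+(w_k-\tilde w_k)$, we get $\|e_{k-1}\|^2\ge\|e_k\|^2-2\delta_k$.

2. Let $e:=u_n(f)-u_n(f')$. Part 1 gives $\|f-f'-e\|\le\|f-f'\|$, that is, $\|e\|^2\le2\langle f-f',e\rangle$. Both estimates follow, because $|u_n(f)|_{\BV}\le\|f\|^2/(2t_n)$ by (\ref{energy}).
\end{proof}

The next lemma says that the scheme removes a $\BV$ background before it touches a rapidly oscillating term.

\begin{lemma}\label{lem:background}
Let $f_0\in\BV(\Omega)\cap L_2(\Omega)$, $g\in L_2(\Omega)$ and $m\ge1$. If $\|g\|_*\le t_m/2$, then
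\[\|v_m(f_0+g)-g\|^6\le2t_m\|f_0\|^4(1+|f_0|_{\BV}).\]
\end{lemma}
\begin{proof}
Run the scheme on $f_0+g$. Put $e_k:=v_k-g=f_0-u_k$, $a_k:=\|e_k\|^2$ and $s_k:=1+|f_0|_{\BV}+\sum_{i=1}^k|w_i|_{\BV}$. For $1\le k\le m$ we have $\|e_k\|_*\le2t_k$ and $\langle e_k,w_k\rangle\ge\frac12t_k|w_k|_{\BV}$. As $e_{k-1}=e_k+w_k$, it follows that $a_k\le\langle e_k,e_{k-1}\rangle\le2t_ks_{k-1}$ and
\[a_{k-1}\ge a_k+t_k|w_k|_{\BV}\ge a_k\Big(1+\frac{|w_k|_{\BV}}{2s_{k-1}}\Big)\ge a_k\sqrt{s_k/s_{k-1}}.\]
So $a_k^2s_k$ does not increase, and $a_m^3\le2t_ma_m^2s_m\le2t_ma_0^2s_0$.
\end{proof}
\begin{remark}
This adapts the argument of DeVore and Temlyakov \cite{DT} for the pure greedy algorithm.
\end{remark}

Now let $v\in L_2(\R^2)$ have compact support. The characteristic function of a bounded smooth planar set is a signed sum of those of the Jordan domains enclosed by its boundary curves. Hence the coarea formula gives
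\begin{equation}\label{jordan}
\|v\|_*=\sup\Big\{\frac1{\Per(G)}\Big|\int_Gv~dx\Big|:G\mbox{ a smooth Jordan domain}\Big\}.
\end{equation}
If $v$ is supported in a closed disc $K$ of radius $\varrho$, then
\begin{equation}\label{disc}
\|v\|_*\le\frac\varrho2\|v\|_{L_\infty},\qquad \Big|\int_Gv~dx\Big|\le\|v\|_*\big(\HH^1(\partial G\cap K)+2\pi\varrho\big)
\end{equation}
for every smooth set $G$. The first estimate follows from the isoperimetric inequality, and the second from testing with $\chi_{G\cap K}$.

\begin{lemma}\label{lem:plane}
The following statements hold for functions in $L_2(\R^2)$.
\begin{enumerate}
\item Take at most three functions of dual norm at most $t$, each supported in its own disc of radius $\varrho$. If the centers are at least $20\varrho$ apart, then the sum has dual norm at most $t$.
\item If $v$ has mean zero and is supported in $B(0,\varrho)$, then $\langle v,\phi\rangle\le\|v\|_*\int_{B(0,8\varrho)}|\nabla\phi|~dx$ for all smooth $\phi$.
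\item A trajectory whose first term is supported in a closed disc $K$ stays supported in $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. In (\ref{jordan}) we only need to consider domains $G$ meeting at least two discs. Then $G$ has a projection of length at least $18\varrho$, which is covered twice by $\partial G$. So $\partial G$ has length at least $2(18\varrho-6\varrho)>6\pi\varrho$ outside the discs. Now sum (\ref{disc}) over the discs.

2. By the coarea formula it suffices to prove $|\int_Gv|\le\|v\|_*\HH^1(\partial G\cap B(0,8\varrho))$ for smooth level sets $G$. Suppose that $\partial G$ misses a circle $|x|=s$ with $\varrho<s<8\varrho$. Then one of $G\cap B(0,s)$ and $B(0,s)\setminus G$ is compactly contained in $B(0,s)$. We test with that set and use $\int v=0$. Otherwise $\partial G$ has length at least $7\varrho>2\pi\varrho$ in the annulus, and (\ref{disc}) applies.

3. Let $f$ be supported in $K$, and minimize (\ref{rof}) only over functions supported in $K$. Then $v=f-w$ satisfies $\langle v,w\rangle=t|w|_{\BV}$ and $|\int_Gv|\le t\Per(G\cap K)\le t\Per(G)$, since $K$ is convex. By Theorem \ref{th:char}, $w$ is the unrestricted minimizer.
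\end{proof}

\section{An Exact Decomposition for $(L_2(\R^2),\BV(\R^2))$}

In this section $0<r<1$ is fixed and $e_1,e_2$ is the standard basis of $\R^2$. We repeatedly use the fact that $v=-\Div z$ implies $\|v\|_*\le\|z\|_{L_\infty}$.

\subsection{An Edge That Is Extracted Only Once}

Let $L:=11\pi/24$. Let $K_\pm$ be the discs of radius $1$ centered at $c_\pm:=(\pm L,1)$, and let $K_0$ be the disc of radius $1/10$ centered at $(0,1)$. They are disjoint and lie in $\{0.7<|x|<2.8\}$. The convex hull $H$ of $K_+\cup K_-$ is a stadium whose lower side passes through the origin. For $1/12\le\sigma\le1/10$ set
\[b^\sigma:=2\chi_{K_+}+2\chi_{K_-}-200\sigma\chi_{K_0},\qquad\lambda(\sigma):=\tfrac{12}{11}(1-\sigma)\in[0.98,1].\]

\begin{lemma}\label{lem:field}
There is a field $z^\sigma$ with $|z^\sigma|\le1$ and $-\Div z^\sigma=b^\sigma$ on $\R^2$, which equals $\lambda(\sigma)e_2$ on $W:=\{|x_1|<1/10,\ x_2<1/10\}$.
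\end{lemma}
\begin{proof}
On $R:=\{0<x_1<L,\ x_2<1\}\setminus(K_+\cup K_0)$ define
\[\Phi_1:=\lambda(\sigma)(L-x_1),\quad\Phi_2:=\arctan\frac{L-x_1}{1-x_2},\quad\Phi_3:=\frac\pi2-\sigma\arctan\frac{1-x_2}{x_1}.\]
All three have gradients of length at most $1$, and $\Phi_1\le\frac\pi2(1-\sigma)\le\Phi_3$. Put $\Phi:=\max\{\Phi_1,\min\{\Phi_2,\Phi_3\}\}$ and $z^\sigma:=(\partial_2\Phi,-\partial_1\Phi)$ on $R$. The normal component of $z^\sigma$ on $\partial R$ is the tangential derivative of $\Phi$, so we compute the boundary values of $\Phi$.

On the straight parts $x_1=0$, $x_1=L$ and $x_2=1$, they are the constants $\frac\pi2(1-\sigma)$, $0$ and $\frac\pi2$. On each of the two arcs, $\Phi_2=\Phi_3$ at the endpoint with $x_2=1$, and we move away from this endpoint. Along $\partial K_+$, $\Phi_2$ decreases with unit speed, so $\Phi_2\le\Phi_3$. Also $\Phi_1=\lambda(\sigma)\sin\Phi_2\le\Phi_2$ there, and hence $\Phi=\Phi_2$. Along $\partial K_0$, $\Phi_3$ decreases with speed $10\sigma\ge5/6$, while $|\nabla\Phi_2|\le(L-1/10)^{-1}<3/4$. Hence $\Phi=\Phi_3$ there.

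The normal components therefore match if we set $z^\sigma:=c_+-x$ in $K_+$, $z^\sigma:=100\sigma(x-e_2)$ in $K_0$ and $z^\sigma:=(c_+-x)/|c_+-x|^2$ in $\{x_1>L\}\setminus K_+$, and then reflect in the lines $x_1=0$ and $x_2=1$. Finally, $\Phi_2\le\arctan1.6<1.3<\Phi_1$ on $W\cap R$.
\end{proof}

For $0<t\le1$ let
\[\sigma(t):=\min\Big\{\frac1{12t},\frac1{10}\Big\},\qquad b(t):=t\,b^{\sigma(t)},\qquad b:=b(1).\]
Then $|b|\le17$, $\lambda(\sigma(1))=1$ and
\begin{equation}\label{stadium}
\int_Hb~dx=\frac{23\pi}6=\Per(H).
\end{equation}
For $t<t'\le1$, the difference $b(t')-b(t)$ is a nonnegative combination of $\chi_{K_+}$, $\chi_{K_-}$ and $-\chi_{K_0}$. The last term occurs only if $\sigma(t)=1/10$. Consequently
\begin{equation}\label{discsat}
\langle b(t),b(t')-b(t)\rangle=t|b(t')-b(t)|_{\BV}.
\end{equation}
By (\ref{stadium}), a step with $t=1$ can extract a multiple of $\chi_H$ and leave $b$. The next lemma shows that at later steps the discs leave a neighborhood of the origin undisturbed. From now on, $\eta$ is a fixed integer power of $r$ with
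\[0<\eta\le\frac{1-\lambda(\sigma(r))}{1000}.\]
In particular $\eta<10^{-4}$.

\begin{lemma}\label{lem:drop}
Let $0<t\le r$. If $g\in L_2(\R^2)$ is supported in $K:=\bar B(0,2\eta)$ and $\|g\|_*\le t$, then $\|b(t)+g\|_*\le t$.
\end{lemma}
\begin{proof}
In (\ref{jordan}) we may assume that $G$ meets both $K$ and the support of $b$, so its diameter exceeds $1/2$. Moving down from a point of $G\cap K$, we reach a point $x^*\in\partial G$ with $B(x^*,1/10-2\eta)\subset W$. Hence $\HH^1(\partial G\cap W\setminus K)\ge1/10-6\eta\ge1/20$. The Gauss--Green formula on $G\setminus K$, applied to mollifications of $z^{\sigma(t)}$, gives
\[\frac1t\Big|\int_Gb(t)~dx\Big|\le\HH^1(\partial G\setminus K)+4\pi\eta-\frac{1-\lambda(\sigma(r))}{20}.\]
Add (\ref{disc}) for $g$ and use $8\pi\eta<50\eta\le(1-\lambda(\sigma(r)))/20$.
\end{proof}

\subsection{Bending and Pinning the Edge}

We now bend the lower side of $H$ and add a term that holds it in place against perturbations. This term must be supported over a sparse set of intervals, so that it does not interfere with later steps.

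Let $0<\ell\le\eta^2$. Functions that are even in $x_1$ will be regarded as functions of
\[y:=|x_1|-\ell\in[-\ell,\infty),\qquad h:=x_2\in\R.\]
We also write $\rho:=\eta^{-2}\sqrt{|h|}$. Set
\[I_m:=[0.99\,\eta^{2m+1},\eta^{2m+1}],\qquad D:=[-\ell,0]\cup\bigcup_{m\ge0}I_m,\]
\[\Sigma(s):=\{\rho\le s\}\cap\big(\{y\in D\}\cup\{|y|\le\rho\}\big).\]
For $y\le0$ let $p(y):=(x_1^2-\ell^2)^2/(8\ell^2)$. For $y\ge0$ define $p$ by $p(0)=p'(0)=0$ and
\[p'':=\sum_{m\ge1}\chi_{I_m}-\frac{\eta^2}{1-\eta^2}\chi_{I_0}.\]
Then $p$ is a $C^{1,1}$ function of $x_1$ with $|p''|\le\chi_D$. It is nondecreasing for $y\ge0$ and constant for $y\ge\eta$. Since the $I_m$ form a geometric sequence, there is $c_0=c_0(\eta)\in(0,1)$ with
\begin{equation}\label{parabola}
c_0y^2\le p(y)\le y^2\qquad\mbox{for }-\ell\le y\le3.
\end{equation}
Given a small $\kappa>0$ and a sign $\e=\pm1$, put
\[\psi(y):=\kappa p(y)\quad(y\ge0),\qquad\psi(y):=-\e\kappa p(y)\quad(y\le0).\]
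Let $\hat H$, $\hat b(t)$ and $\hat b$ be the translates of $H$, $b(t)$ and $b$ by $\kappa p(\eta)e_2$. Let $E\subset B(0,3)$ be obtained from $\hat H$ by replacing its lower side with the graph $h=\psi(y)$.

\begin{definition}[Admissible Perturbation]
A bounded even function $g$ is \emph{admissible} if it vanishes outside $\Sigma(2\eta)$ and, almost everywhere,
\begin{align}
\int_{\{|y|\le\rho\}}|g(y,h)|~dy&\le3\kappa\rho,\label{A1}\\
\Big|\int_{\psi(y)}^h|g(y,h')|~dh'\Big|&\le3\kappa|h-\psi(y)|\quad\mbox{when }\rho\le|y|.\label{A2}
\end{align}
\end{definition}

\begin{lemma}\label{lem:pin}
If $\kappa$ is small enough in terms of $\eta$, then the following holds for all $\ell$ and $\e$. There is an even function $\gamma$ with
\[|\gamma|\le\chi_{\{y\in D,\ |h|\le2y^2\}}\]
such that, for every admissible $g$, there is an even function $\omega$ with
\[|\omega|\le\chi_{\{y\in I_0,\ \eta^4y^2\le|h|\le2y^2\}}\]
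for which $v:=\hat b+\gamma+\omega+g$ satisfies $\|v\|_*\le1$ and $\int_Ev~dx=\Per(E)$.
\end{lemma}
\begin{proof}
Fix a smooth even function $\zeta$ which equals $1$ on $[0,1]$, decreases on $[1,2]$ and vanishes on $[2,\infty)$. In this proof $C$ denotes absolute constants. We take $\beta:=c\eta^4$ and $\kappa\le c\beta$, where $c>0$ is a small absolute constant. The graph of $\psi$ then lies in $\{\rho\le|y|/4\}$. In particular $|h-\psi|\le2|h|$ where $|y|\le\rho$.

\emph{Step 1: following the graph.} Let $\nu(x_1)$ be the upward unit normal of the graph, and set
\[Z_0:=e_2+\zeta(\rho/|y|)(\nu-e_2).\]
Then $|Z_0|\le1$ and $Z_0\cdot e_2\ge3/4$. Also $Z_0=e_2$ unless $|y|\le\eta$ and $\rho\le2|y|$. The field is locally Lipschitz away from the two points $(\pm\ell,0)$. We have
\[|\nu_1|\le\kappa|y|,\qquad1-\nu_2\le\kappa^2y^2,\qquad|\partial_1\nu_1|\le\kappa\chi_D(y).\]
The $y$- and $h$-derivatives of the cutoff are supported in $\{|y|\le\rho\le2|y|\}$ and bounded by $C/|y|$ and $C/(\eta^4y^2)$. Therefore $|\Div Z_0|\le C\kappa\chi_{\Sigma(2\eta)}$.

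\emph{Step 2: making room.} We will shorten the vertical component of the field by
\[S_1:=\beta|h|\,\zeta\Big(\frac\rho{4\eta}\Big)^2\zeta\Big(\frac y\rho\Big),\qquad S_2:=\beta|h-\psi|\,\zeta\Big(\frac\rho{|y|}\Big)\chi_D(y).\]
These functions are nonnegative, and
\begin{equation}\label{room}
S_1+S_2\ge\tfrac12\beta|h-\psi|\quad\mbox{on }\Sigma(4\eta).
\end{equation}
Since $h\partial_h=\frac12\rho\partial_\rho$, we have
\[|\partial_hS_1|\le C\beta\,\zeta\Big(\frac\rho{4\eta}\Big)(\zeta+|\zeta'|)\Big(\frac y\rho\Big),\qquad|\partial_hS_2|\le C\beta.\]
For $h\ne0$ let $I(h)$ be the largest of the intervals $I_m$ contained in $[0,\rho]$. If $\rho\le8\eta$, its right endpoint is at least $\eta^2\rho=\sqrt{|h|}$. In that case $|I(h)|\ge\eta^2\rho/100$, and $|h|\le2y^2$ for $y\in I(h)$. Define
\[\tilde\gamma:=\frac{\chi_{I(h)}(y)}{|I(h)|}\int_{-\ell}^\infty\partial_hS_1~dy',\qquad T_1:=\int_{-\ell}^y(\partial_hS_1-\tilde\gamma)~dy',\]
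and $\gamma:=\tilde\gamma+\partial_hS_2$. Then $\gamma$ has the required support, $|\gamma|\le C\beta\eta^{-2}\le1$, and
\begin{equation}\label{T1}
\partial_h(S_1+S_2)-\partial_yT_1=\gamma,\qquad|T_1|\le C\beta\rho\,\zeta\Big(\frac\rho{4\eta}\Big)\zeta\Big(\frac y\rho\Big).
\end{equation}
The last bound is immediate for $|y|\le\rho$. For $y>\rho$ we have $T_1=-\int_y^\infty\partial_hS_1~dy'$, and for $y<-\rho$ we have $T_1=\int_{-\ell}^y\partial_hS_1~dy'$. In both cases we use $\int_s^\infty(\zeta+|\zeta'|)\le2\zeta(s)$ for $s\ge1$.

\emph{Step 3: absorbing $g$.} By Step 1, $g':=g+\Div Z_0$ vanishes outside $\Sigma(2\eta)$ and satisfies (\ref{A1}) and (\ref{A2}) with $C\kappa$ in place of $3\kappa$. For each $h$, replace $g'$ on the interval $\{y\ge-\ell:|y|\le\rho\}$ by its mean over that interval. Call the result $\bar g$, and put
\[T_2:=\int_{-\ell}^y(\bar g-g')~dy',\qquad\bar S:=\int_{\psi(y)}^h\bar g~dh',\qquad S_3:=\zeta\Big(\frac\rho{2\eta}\Big)\bar S.\]
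By (\ref{A1}), the means are bounded by $C\kappa$ and $|T_2|\le C\kappa\rho\,\chi_{\{|y|\le\rho\le2\eta\}}$. Together with (\ref{A2}) this gives $|\bar S|\le C\kappa|h-\psi|$. Moreover, $\bar S=0$ if $y\notin D$ and $|y|>\min\{\rho,2\eta\}$. So $S_3$ vanishes outside $\Sigma(4\eta)$, and (\ref{room}) yields
\begin{equation}\label{S3}
|S_3|\le\tfrac12(S_1+S_2).
\end{equation}
We have $\partial_hS_3=\bar g+\xi$, where $\xi$ comes from differentiating the cutoff and satisfies $|\xi|\le C\kappa\chi_{\{|y|\le2\eta\le\rho\le4\eta\}}$. Let
\[\omega:=\frac{\chi_{I_0}(y)}{|I_0|}\int_{-\ell}^\infty\xi~dy',\qquad T_3:=\int_{-\ell}^y(\xi-\omega)~dy'.\]
Then $\omega$ is as required, $|T_3|\le C\kappa\rho\,\chi_{\{|y|\le\rho\le4\eta\}}$, and
\begin{equation}\label{T3}
\partial_hS_3-\partial_y(T_2+T_3)=g'+\omega.
\end{equation}

\emph{Step 4: the field.} Let $S:=S_1+S_2+S_3$, $T:=T_1+T_2+T_3$ and
\[Z:=Z_0+\big({\rm sign}(x_1)\,T,\,-S\big).\]
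Here $S$ is Lipschitz in $h$, while $T$ is Lipschitz in $y$ and vanishes at $y=-\ell$. By (\ref{T1}) and (\ref{T3}), $-\Div Z=\gamma+\omega+g$ in distributions on $\R^2$.

By (\ref{S3}), $S_1/2\le S\le1/4$. The bound in (\ref{T1}) also holds for $T$, so $T^2\le C\beta\eta^{-4}S_1$. Where $T\,Z_0\cdot e_1\ne0$ we have $\rho\le2\eta$ and $|y|\le2\rho$, and so $|T\,Z_0\cdot e_1|\le C\kappa\eta^{-4}S_1$. For small $c$ it follows that
\[|Z|^2\le1+\big(T^2+2|T\,Z_0\cdot e_1|\big)-\tfrac32S+S^2\le1+S-\tfrac32S+S^2\le1.\]
Let $\hat z$ be the translate of $z^{1/12}$ by $\kappa p(\eta)e_2$. The field $Z-e_2$ is supported in $\{|y|\le16\eta,\ \rho\le8\eta\}$, where $\hat z=e_2$. So $\hat z+Z-e_2$ has length at most $1$ and divergence $-v$. This proves $\|v\|_*\le1$.

On that support, $E$ coincides with $\{h>\psi\}$. For $y\ne0$ we have $Z\to\nu$ as $h\to\psi(y)$. Testing with $\min\{1,(h-\psi)_+/\delta\}$ and letting $\delta\to0$, we obtain by dominated convergence
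\[\int_E(\gamma+\omega+g)~dx=\int_{\{h=\psi\}}(\nu-e_2)\cdot\nu~d\HH^1=\Per(E)-\Per(H).\]
Since $E$ contains the three translated discs, (\ref{stadium}) completes the proof.
\end{proof}

\subsection{Nesting the Edges}

\begin{theorem}\label{th:plane}
There are $\kappa>0$ and an integer $M\ge1$, depending only on $r$, with the following property. Let $N\ge1$ and $J:=2N-1$. Then there is a trajectory $V_{-1},V_0,\dots,V_{MJ}$ on $\R^2$, with parameters $r^k$ and supported in $B(0,3)$, such that
\begin{enumerate}
\item $\|V_{-1}\|_{L_\infty}\le20$ and $\|V_{-1}\|_*\le1/r$;
\item $V_{-1}-V_{MJ}=\kappa N$ on a set of area at least $\kappa r^{6MN}/8$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $\kappa\le\min\{\eta^4,(1/r-1)/2\}$ for which Lemma \ref{lem:pin} holds. Let $q\le c_0\kappa^2/1600$ be an integer power of $\eta$, and define $M$ by $r^M=q^2$. For $0\le j\le J$ put
\[\tau_j:=q^{2j}=r^{Mj},\qquad\e_j:=(-1)^{j+1},\qquad\mbox{and let}\quad\ell:=r^{2MN}.\]

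\emph{Step 1: the datum.} Take the objects $E$, $\hat b$, $\gamma$ and the graph of $\psi$ for the parameters $\ell/\tau_j$ and $\e_j$. Dilate them by $x\mapsto\tau_jx$, keeping the values of $\hat b$ and $\gamma$, and call the results $E_j$, $b_j$, $\gamma_j$ and the graph of $\psi_j$. Such a dilation multiplies dual norms by $\tau_j$. Below we choose functions $\omega_j$ which are dilates of functions $\omega$ as in Lemma \ref{lem:pin}.

Let $\Lambda_j$ be the lens between the $x_1$-axis and the graph of $\psi_j$ over $\{y<0\}$. Define $E_j'$ like $E_j$, but with $\psi_j$ replaced by $0$ on $\{y<0\}$. For either sign we have
\begin{equation}\label{lens}
\e_j(\chi_{E_j}-\chi_{E_j'})=\chi_{\Lambda_j}.
\end{equation}
By (\ref{parabola}), the sets $E_j'$ decrease with $j$. Set
\[\gamma_j':=\gamma_j\chi_{\{|h|>qy^2/\tau_j\}},\qquad\Pi:=\sum_{j=0}^J\e_j(\gamma_j'+\omega_j).\]
Within each of the three families $\gamma_j'$, $\omega_j$ and $b_j$, the functions live on disjoint sets. Also $\Pi$ vanishes outside $\{y\in D,\ |h|\le2\eta|y|\}$. Define
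\begin{align*}
F_j&:=\Pi\chi_{\{y\le\eta\tau_j\}}+\sum_{i\ge j}\e_i(b_i+\kappa\chi_{E_i'})-\kappa\sum_{i<j}\chi_{\Lambda_i},\\
F_j^-&:=F_j-\e_j\kappa\chi_{E_j}.
\end{align*}
Both are supported in $B(0,3\tau_j)$. Our datum is $V_{-1}:=F_0$. Since the $E_i'$ are nested and the signs alternate, $|F_0|\le2+17+\kappa\le20$.

\emph{Step 2: the choice of $\omega_j$.} By (\ref{lens}),
\[\e_jF_j^-=b_j+\gamma_j+\omega_j+\e_j\big(g^{(1)}+g^{(2)}+g^{(3)}\big),\]
where
\begin{align*}
g^{(1)}&:=\sum_{i>j}\e_i\big(\gamma_i'+\omega_i+b_i+\kappa\chi_{E_i'\cap\{y>0\}}\big),\\
g^{(2)}&:=\kappa\sum_{i>j}\e_i\chi_{E_i'\cap\{y<0\}}-\kappa\chi_{\Lambda_j},\\
g^{(3)}&:=\e_j(\gamma_j'-\gamma_j)+\sum_{i<j}\big(\e_i\gamma_i'\chi_{\{y\le\eta\tau_j\}}-\kappa\chi_{\Lambda_i}\big).
\end{align*}
We claim that the sum of these three terms is admissible in the units where $\tau_j=1$. As $\tau_j$ is an even power of $\eta$, the set $D\cap\{y\le\eta\tau_j\}$ becomes, in these units, the set $D$ for the parameter $\ell/\tau_j$.
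\begin{itemize}
\item $|g^{(1)}|\le20$. By (\ref{parabola}) and the supports of $\gamma_i'$ and $\omega_i$, it vanishes outside $B(0,3q^2)\cap\{|h|\ge y^2/q\}$. It contributes at most $40\sqrt q\,\rho\le\kappa\rho$ to (\ref{A1}) and nothing to (\ref{A2}).
\item $|g^{(2)}|\le2\kappa$, and it vanishes outside $\{y<0,\ |h|\le3q^2\}$. It contributes at most $2\kappa\rho$ to (\ref{A1}) and $2\kappa|h-\psi|$ to (\ref{A2}).
\item $g^{(3)}$ vanishes outside $\{y\in D,\ |h|\le qy^2\}$, so it contributes nothing to (\ref{A1}). The lens $\Lambda_i$ has thickness at most $q^{2(j-i)}y^2$. Hence $\int_\R|g^{(3)}|~dh\le5qy^2$, independently of $j$. Since $|\psi|\ge c_0\kappa y^2$ on $D$, the segment from $\psi$ to $h$ meets the support only if $|h-\psi|\ge c_0\kappa y^2/2$. So the contribution to (\ref{A2}) is at most $10q(c_0\kappa)^{-1}|h-\psi|\le\kappa|h-\psi|$.
\end{itemize}
All three supports lie in $\Sigma(2\eta)$, and the claim follows. These terms involve $\omega_i$ only for $i>j$. We can therefore choose $\omega_J,\omega_{J-1},\dots,\omega_0$, in this order, by Lemma \ref{lem:pin}. This gives
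\begin{equation}\label{cluster}
\|F_j^-\|_*\le\tau_j,\qquad\langle F_j^-,\e_j\chi_{E_j}\rangle=\tau_j\Per(E_j),\qquad\|F_j\|_*\le\tau_j/r.
\end{equation}
The last bound uses $\|\chi_{E_j}\|_*\le3\tau_j/2$, from (\ref{disc}).

\emph{Step 3: the trajectory.} Let $j<J$, and let $s$ run over the odd powers of $\eta$ with $\tau_{j+1}<s<\tau_j$. Denote by $\Pi_s^\pm$ the restriction of $\Pi$ to $\{0.99s\le y\le s,\ \pm x_1>0\}$. It is supported in the disc of radius $s/50$ centered at $\pm(s+\ell)e_1$. Let $\Pi_s^\pm(k)$, $k\ge Mj$, be the trajectory with parameters $r^k$ and $\Pi_s^\pm(Mj)=\Pi_s^\pm$. It stays in the same disc, by Lemma \ref{lem:plane}. For $k\ge Mj$ put
\[Y_j(k):=\e_j\,\hat b(r^{k-Mj})(\cdot/\tau_j)+\sum_s\big(\Pi_s^+(k)+\Pi_s^-(k)\big).\]
By (\ref{lens}), $F_j^-=F_{j+1}+Y_j(Mj)$. So the following two formulas, for $0\le j\le J$ and $k\ge-1$, are consistent:
\begin{align*}
V_k&:=F_j+\sum_{i<j}Y_i(k)&&\mbox{if }M(j-1)\le k<Mj,\\
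V_k&:=F_j^-+\sum_{i<j}Y_i(k)&&\mbox{if }k=Mj.
\end{align*}

Let $k\ge0$ and $M(j-1)<k\le Mj$. We prove $\|V_k\|_*\le r^k$ by adding its terms from the inside out. The innermost term, $F_j$ or $F_j^-$, has dual norm at most $r^k$ by (\ref{cluster}). When we come to a pair $\Pi_s^\pm(k)$, the sum so far is supported in $B(0,3\eta s)$. Part 1 of Lemma \ref{lem:plane}, with $\varrho=s/50$, preserves the bound. When we come to the three discs of level $i<j$, the sum so far is supported within distance $2\eta\tau_i$ of the point $\kappa p(\eta)\tau_ie_2$, and $r^k\le r\tau_i$. So Lemma \ref{lem:drop}, translated and dilated, preserves the bound.

The difference $V_{k-1}-V_k$ is a sum of pieces $w$ of three kinds: the increments of the $\Pi_s^\pm(k)$, the increments of the disc terms, and $\e_j\kappa\chi_{E_j}$ if $k=Mj$. The discs carrying the first two kinds are disjoint from each other and from $B(0,3\tau_j)$. Hence each piece satisfies $\langle V_k,w\rangle=r^k|w|_{\BV}$, by definition, by (\ref{discsat}) and by (\ref{cluster}) respectively. Summing gives $\langle V_k,V_{k-1}-V_k\rangle\ge r^k|V_{k-1}-V_k|_{\BV}$, and equality holds because $\|V_k\|_*\le r^k$. So $(V_k)$ is a trajectory.

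\emph{Step 4: the value on the lens.} Only pieces of the third kind meet $\Lambda_0$. A point of $\Lambda_0$ satisfies $0<h<\psi_0$. Over $\{y<0\}$ we have $\psi_j<0$ for odd $j$ and $\psi_j\ge\psi_0$ for even $j$. So the point lies in $E_j$ exactly when $j$ is odd, and
\[V_{-1}-V_{MJ}=\kappa\sum_{j=0}^J\e_j\chi_{E_j}=\kappa N\quad\mbox{on }\Lambda_0.\]
Finally, $|\Lambda_0|=2\kappa\ell^3/15\ge\kappa r^{6MN}/8$.
\end{proof}
\begin{remark}
The competition between two discs and their convex hull is known from the explicit solutions of Bellettini, Caselles and Novaga \cite{BCN}. Here the negative disc $K_0$ makes the hull optimal at $t=1$ and strictly worse for every smaller $t$. This is what allows an edge of the opposite sign to pass through the same place later.
\end{remark}

\section{Multiscale Decompositions of Bounded and Continuous Functions}

Throughout this section, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $d\ge2$, and $t_k=t_0r^k$ with $0<r<1$. Cubes are closed and parallel to the axes, and $sQ$ is the cube concentric with $Q$ with $s$ times its side. We first place many small copies of the planar example on top of an arbitrary background.

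\begin{lemma}\label{lem:transfer}
There are $c_1,C_1>0$, depending only on $r$, with the following property. Fix $f_0\in\BV(\Omega)\cap L_2(\Omega)$, a cube $Q$ with $2Q\subset\Omega$, and $\delta>0$. If $n$ is large enough, then for every integer $1\le N\le c_1n$ and every $1/n\le A\le1$ there is a smooth $g$, supported in $2Q$, such that $\|g\|_{L_\infty}\le A$, $\|\nabla g\|_{L_\infty}\le e^{C_1n}$, and
\[\big|\{x\in I:u_n(f_0+g)-f_0>c_1AN\}\big|>e^{-C_1N}|I|\]
for every cube $I\subset Q$ of side at least $\delta$.
\end{lemma}
\begin{proof}
Take $\kappa$, $M$, $J$ and $V_k$ from Theorem \ref{th:plane}, and let $c_1:=\min\{\kappa/40,1/(72M)\}$. Constants $C$ may depend on $f_0$, $Q$, $d$, $t_0$ and $r$, but not on $n$, $N$ or $A$. Put $m:=n-MJ\ge n/2$ and $a:=20t_m/A$. Note that $a\le Cnr^{n/2}\to0$.

By part 1 of Lemma \ref{lem:plane}, $U_k:=V_k(\cdot-30e_1)-V_k(\cdot+30e_1)$ is a trajectory with $\|U_{-1}\|_*\le1/r$. Its terms have mean zero and are supported in $B(0,33)$. Write $\frac32Q=Q'\times Q''$ with $Q'\subset\R^2$, omitting $Q''$ if $d=2$. Take a square grid of mesh $600a$ in $\R^2$. At the center of each grid square contained in $Q'$, place a copy of $\frac A{20}U_k(\cdot/a)$. Add these copies, multiply by $\chi_{Q''}$, and call the result $\tilde v_{m+k}$, for $-1\le k\le MJ$.

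Part 2 of Lemma \ref{lem:plane}, applied in each square of each planar slice, gives $\|\tilde v_k\|_*\le t_k$ on $\Omega$ for $m-1\le k\le n$. The differences $\tilde w_k$ satisfy the equality required of a trajectory, except for their jumps across $Q'\times\partial Q''$. By (\ref{energy}), their planar slices are bounded in $L_2(Q')$, so these jumps have total variation at most $C$. Thus Lemma \ref{lem:stab} applies with $\delta_k=Ct_k$.

Let $g_0:=\tilde v_{m-1}$, so that $|g_0|\le A$. Fix an integer $m_0$ with $r^{m_0-1}\le1/2$, and put $\tilde v_k:=g_0$ for $m-m_0\le k<m$. Since $\|g_0\|_*\le t_{m-m_0}/2$, we can use Lemma \ref{lem:background} up to step $m-m_0$ and Lemma \ref{lem:stab} afterwards. We get
\[\|v_n(f_0+g_0)-\tilde v_n\|^2\le Ct_m^{1/3}\le Cr^{n/6}.\]
Let $g$ be the mollification of $g_0$ at radius $t_n^2$. For large $n$ it is supported in $2Q$ and $\|\nabla g\|_{L_\infty}\le r^{-3n}$. Moving the mollifier to the test function shows that $\|g-g_0\|_*\le t_n^2$. Part 2 of Lemma \ref{lem:stab} now yields
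\begin{equation}\label{error}
\|u_n(f_0+g)-f_0-(g_0-\tilde v_n)\|^2\le Cr^{n/6}.
\end{equation}

Let $\theta:=\kappa r^{6MN}/(8\cdot600^2)$. For large $n$, the function $g_0-\tilde v_n$ equals $\kappa AN/20$ on a subset of $I$ of measure at least $\theta|I|/2$. By (\ref{error}), the error is less than $\kappa AN/40$ outside a set of measure $Cn^2r^{n/6}$. Since $6MN\le n/12$, this measure is less than $\theta\delta^d/4$ for large $n$. It remains to choose $C_1$ with $e^{C_1}\ge r^{-3}$ and $e^{-C_1N}<\theta/4$ for all $N\ge1$.
\end{proof}

\begin{theorem}\label{th:growth}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain and $t_k=t_0r^k$ with $0<r<1$. There is $c=c(r)>0$ such that:
\begin{enumerate}
\item For every large $n$ there is $f\in C_0^\infty(\Omega)$ with $|f|\le1$ and $\|u_n(f)\|_{L_\infty}\ge cn$.
\item There is $f$ with $|f|\le1$ and $\|u_n(f)\|_{L_\infty}\ge cn$ for infinitely many $n$.
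\item There is $f$ with compact support in $\Omega$ and
\[|f(x)-f(x')|\le\frac C{\log(1/|x-x'|)}\qquad\mbox{for }0<|x-x'|\le\tfrac12,\]
such that $\|u_n(f)-f\|_{L_\infty}\ge c$ for infinitely many $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $c:=c_1^2/2$. Part 1 is Lemma \ref{lem:transfer} with $f_0=0$, $A=1$ and $N=\lfloor c_1n\rfloor$.

For parts 2 and 3, fix disjoint balls $B_1,B_2,\dots$ in a compact subset of $\Omega$. At stage $i$, choose a cube $Q_i$ with $2Q_i\subset B_i$. Apply Lemma \ref{lem:transfer} with $f_0=g_1+\dots+g_{i-1}$, a large $n_i>n_{i-1}$ and $N_i=\lfloor c_1n_i\rfloor$. We take $A_i=1$ for part 2 and $A_i=1/n_i$ for part 3. This gives $g_i$, supported in $B_i$, with
\[u_{n_i}(g_1+\dots+g_i)>c_1A_iN_i\]
on a subset of $Q_i$ of positive measure. By Lemma \ref{lem:stab}, this property survives perturbations of the datum that are small in $L_2$. If each cube is chosen small enough in terms of the earlier stages, it therefore holds for $f:=\sum_lg_l$ and all $i$. Since $|f|\le A_i$ on $Q_i$, both lower bounds follow.

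It remains to check the modulus in part 3. Let $s:=|x-x'|\le1/2$. Then $|g_i(x)-g_i(x')|\le\min\{2/n_i,e^{C_1n_i}s\}$. This is at most $4C_1/\log(1/s)$ if $s\ge e^{-2C_1n_i}$, and at most $\sqrt s$ otherwise. At most two of the $g_i$ contribute to $f(x)-f(x')$.
\end{proof}
\begin{remark}
The maximum principle for (\ref{rof}) gives $\|w_k\|_{L_\infty}\le\|v_{k-1}\|_{L_\infty}$, and hence $\|u_n(f)\|_{L_\infty}\le(2^n-1)\|f\|_{L_\infty}$. We do not know the exact growth of the Lebesgue constants between $cn$ and $2^n$.
\end{remark}

To speak of values at every point, we use a theorem of Mercier \cite[Section 6]{Mercier}: in any dimension, if the datum in (\ref{rof}) is bounded and continuous in $\Omega$, then so is the minimizer. By induction, every $u_n(f)$ is bounded and continuous in $\Omega$ when $f\in C(\bar\Omega)$.

\begin{theorem}\label{th:generic}
Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain and $t_k=t_0r^k$ with $0<r<1$. For all $f$ in a dense $G_\delta$ subset of $C(\bar\Omega)$ we have:
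\begin{enumerate}
\item The set
\[X:=\{x\in\Omega:\limsup_{n\to\infty}u_n(f)(x)=+\infty,\ \liminf_{n\to\infty}u_n(f)(x)=-\infty\}\]
is a $G_\delta$ set which has Hausdorff dimension $d$ in every nonempty open subset of $\Omega$.
\item $\sup_n\int_G\exp(|u_n(f)|^\alpha)~dx=\infty$ for every $\alpha>1$ and every nonempty open $G\subset\Omega$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $Q$ be a dyadic cube with $2Q\subset\Omega$, and let $K\ge1$ be an integer. Let $\mathcal O(Q,K)$ consist of those $f\in C(\bar\Omega)$ for which there are $n$ and a dyadic length $\delta\le1/K$, smaller than the side of $Q$, such that
\[\int_Q\exp\big(|u_n(f)|^{1+1/K}\big)~dx>K\]
and
\begin{equation}\label{dense}
|\{u_n(f)>K\}\cap I|>\delta^{1/K}|I|\quad\mbox{for all dyadic cubes }I\subset Q\mbox{ of side }\delta.
\end{equation}
This set is open, by the $L_2$ continuity of $u_n$ and Fatou's lemma. To see that it is dense, take a polynomial $f_0$ and $0<A\le1$. Choose $N$ so large that $s:=c_1AN-\|f_0\|_{L_\infty}$ satisfies $s>K$ and $\exp(s^{1+1/K}-C_1N)|Q|>K$. Then choose a small dyadic $\delta$ with $\delta^{1/K}<e^{-C_1N}$. For large $n$, Lemma \ref{lem:transfer} provides $g$ with $|g|\le A$ and $f_0+g\in\mathcal O(Q,K)$.

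By Baire's theorem, the functions $f$ such that $f$ and $-f$ belong to every $\mathcal O(Q,K)$ form a dense $G_\delta$ set. Fix such an $f$. Part 2 is immediate. The sets $O_K^\pm:=\{\sup_n(\pm u_n(f))>K\}$ are open, and their intersection is $X$. It remains to show that $X\cap Q$ has dimension $d$ for each $Q$.

We construct probability measures $\mu_i$ on $Q$ whose densities are constant on all sufficiently small dyadic cubes. Let $\mu_0$ be normalized Lebesgue measure and $\delta_0:=1$. Given $\mu_{i-1}$, apply (\ref{dense}) to $(-1)^if$ with a large $K>i$, and call the resulting length $\delta_i$. For $K$ large enough, $\delta_i<\delta_{i-1}$, and the density of $\mu_{i-1}$ is at most $\delta_i^{-1/i}$ and is constant on dyadic cubes of side $\delta_i$. In each such cube $I\subset Q$, choose a finite union of dyadic cubes of measure at least $\delta_i^{1/i}|I|$, contained in $O_i^+$ for even $i$ and in $O_i^-$ for odd $i$. Spread the mass $\mu_{i-1}(I)$ uniformly over this union. The resulting measure $\mu_i$ has density at most $\delta_i^{-2/i}$.

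The supports of the $\mu_i$ are compact and nested, so any weak limit point $\mu$ is a probability measure supported in $X\cap Q$. If $I$ is a dyadic cube of side $\varrho$ with $\delta_{i+1}\le\varrho<\delta_i$, then
\[\mu_l(I)=\mu_i(I)\le\delta_i^{-2/i}\varrho^d\le\varrho^{d-2/i}\qquad\mbox{for all }l\ge i.\]
Hence every open ball of radius $\varrho$ has $\mu$-measure at most $3^d\varrho^{d-2/i}$. Since $i\to\infty$ as $\varrho\to0$, the mass distribution principle gives dimension $d$.
\end{proof}
\begin{remark}
Since $n$ is comparable to $\log(1/t_n)$, Theorems \ref{th:growth} and \ref{th:generic} parallel the logarithmic Lebesgue constants and the examples of du Bois-Reymond, Faber and Lebesgue for Fourier series (see \cite{Zygmund}). The dimension of divergence sets of generic Fourier series was studied by Bayart and Heurteaux \cite{BH}. The gluing and category arguments above follow that classical pattern, with Lemmas \ref{lem:stab} and \ref{lem:background} taking the place of linearity. The large values in our examples occupy sets of exponentially small measure, so they do not rule out convergence almost everywhere or in $L_p$ with $p<\infty$.
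\end{remark}

\end{document}
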